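# Random Forests with Assignation of Missing Values: Lower Bounds for Incomplete Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gómez-Méndez and Joly state a consistency theorem for their random forest with assignation of missing values, evaluated at complete queries. We show that it does not extend to their prediction rule for queries with a missing entry. We keep their additive model with uniform inputs, Gaussian noise and entries missing completely at random. We add four conditions: complete rows occur; the variable absent from the query is never missing together with another one; its effect plus the noise is strongly log-concave, as happens when the variable is irrelevant or acts linearly; and final cells contain between $(\log a_n)^3$ and $o(a_n)$ of the $a_n$ subsampled rows. For absolutely continuous components, the forest is then consistent at such queries **if and only if the observed variables have no effect on the response**. This holds for every missing rate, number of trees and value of `mtry`. When all directions are candidates and the missing rate approaches one, the forest loses the whole signal.

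## Outline

1. Introduction, Motivation and Goals
2. Data-Missing Mechanisms
3. Random Forests with Missing Values
4. Inconsistency
5. General Conclusions and Contributions
6. Details

## 1. Introduction, Motivation and Goals

A variable that is sometimes missing during training will sometimes be missing when a prediction is requested. A method for incomplete data has to handle both situations.

The forest of Gómez-Méndez and Joly [1, 2] assigns each incomplete training row to a child node so as to maximize the CART criterion. For an incomplete query, it draws a path using the proportions of these assignations [2, §3.1], [3, §5.3]. The consistency theorem of [1, 2] concerns complete queries, while the rule for incomplete queries has been examined by simulation. Our goal is to decide whether the theorem extends to that rule.

Under the conditions listed in the abstract, we prove three results.

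1. **The error stays bounded away from zero** once an observed variable has a non-constant, absolutely continuous effect. This already happens for $Y=\mathbf X^{(2)}+\varepsilon$ when only the irrelevant variable $\mathbf X^{(1)}$ is missing.
2. With all directions as candidates, **the prediction collapses to $\mathbb E[Y]$** as the missing rate tends to one. If only one variable is incomplete, the same happens at a fixed rate as the signal becomes weak.
3. The first result survives a **small overlap between missing entries**, provided the values returned by the trees are truncated.

Random routing goes back to C4.5 [4]. Josse et al. [5] and Zakrisson [6] prove that it is suboptimal or biased in examples with one cut. Amoukou et al. [7] document the bias of a similar rule under dependent inputs. Correia et al. [8] obtain consistent predictions at incomplete queries by marginalizing trees trained on complete data. Our results concern deep forests and **independent inputs**. The bias is created by the assignation itself, and further cuts do not remove it.

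## 2. Data-Missing Mechanisms

Let $\mathbf X\in[0,1]^p$ with $p\ge2$. The mask $\mathbf M\in\{0,1\}^p$ has $\mathbf M^{(h)}=1$ when $\mathbf X^{(h)}$ is missing. The response $Y$ is always observed. The mechanism is **missing completely at random (MCAR)** if $\mathbf M$ is independent of $(\mathbf X,Y)$ [9].

With $e_1=(1,0,\dots,0)$, put
$$c=\mathbb P[\mathbf M^{(1)}=1],\qquad \pi_0=\mathbb P[\mathbf M=0],\qquad \pi_1=\mathbb P[\mathbf M=e_1],\qquad \tau=1-\pi_1/c .$$
The **overlap** $\tau$ is the probability that a row missing $\mathbf X^{(1)}$ also misses another entry.

We study queries in which only $\mathbf U=(\mathbf X^{(2)},\dots,\mathbf X^{(p)})$ is observed. Under MCAR, the best predictor for them is
$$g(\mathbf u)=\mathbb E[Y\mid \mathbf U=\mathbf u].$$

## 3. Random Forests with Missing Values

### Best Cut and Assignation

We use the algorithm of [1, 2]. Each of the $M$ trees receives $a_n$ rows, drawn without replacement from $n$ independent rows. Write $\widehat N(A)$ and $\widehat Y_A$ for the number and the mean response of the rows in a cell $A$, including the assigned ones.

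A cell with at most `nodesize` rows is final. In any other cell, `mtry` directions are drawn uniformly. A cut $d=(h,z)$ has $z$ in the interior of the $h$-th side of $A$. Rows observed in direction $h$ go left exactly when $\mathbf X_i^{(h)}<z$. An assignation $w$ sends each remaining row left or right. The tree maximizes
$$L_n(A,d,w)=\frac{\widehat N(A_L)\widehat N(A_R)}{\widehat N(A)^2}\big(\widehat Y_{A_L}-\widehat Y_{A_R}\big)^2$$
over the drawn directions and the **admissible** pairs $(d,w)$, those leaving at least $q_n$ rows in each child. Here `nodesize` $\ge2q_n-1$, and any measurable rule may break ties.

### Prediction with a Missing Entry

A query $(\mathtt{NA},\mathbf u)$ starts at the root.

- At a cut in a direction $h\ge2$, it follows $\mathbf u$.
- At a cut in direction 1, it goes left with probability equal to the fraction assigned left among the rows of the cell that miss $\mathbf X^{(1)}$. If there are no such rows, it stops.
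- The tree returns $\widehat Y_A$ for the cell $A$ where the descent ends.

Let $g_n(\mathbf u;\Theta)$ be the returned value averaged over the descent, and let $g_{M,n}$ be its average over the trees. By Jensen's inequality, drawing a single descent per tree can only increase the $L^1$ and $L^2$ errors.

## 4. Inconsistency

### Hypotheses / Theorems

**Hypothesis 1.** $Y=\sum_{j=1}^p m_j(\mathbf X^{(j)})+\varepsilon$, with $\mathbf X$ uniform on $[0,1]^p$, continuous $m_j$, and independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$.

**Hypothesis 2.** The mechanism is MCAR, does not depend on $n$, and has $\pi_0>0$ and $\pi_1>0$.

**Hypothesis 3.** The density $f=e^{-V}$ of $\xi=m_1(\mathbf X^{(1)})-\mathbb E[m_1(\mathbf X^{(1)})]+\varepsilon$ satisfies $V''\ge\kappa$ for some $\kappa>0$.

**Hypothesis 4.** $a_n\to\infty$, $q_n\ge(\log a_n)^3$ and `nodesize` $=o(a_n)$.

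The number of trees is arbitrary and may depend on $n$. The query $\mathbf U$ is independent of the forest.

**Theorem 1.** *Assume Hypotheses 1–4 and $\tau=0$. Let* `mtry` *be arbitrary.*

*(a) If $g$ is constant, then $\mathbb E|g_{M,n}(\mathbf U)-g(\mathbf U)|\to0$.*

*(b) If the law of $g(\mathbf U)$ is not purely atomic, there is $\gamma>0$, depending only on $c$ and the law of $(\mathbf X,Y)$, such that*
$$\liminf_{n\to\infty}\ \mathbb P\big[\,|g_{M,n}(\mathbf U)-g(\mathbf U)|>\gamma\,\big]\ge\gamma. \tag{1}$$

*In particular, if $m_2,\dots,m_p$ are absolutely continuous, $g_{M,n}$ is consistent in probability if and only if they are all constant.*

**Theorem 2.** *Assume Hypotheses 1–4, $\tau=0$,* `mtry` *$=p$, and that $g$ is not constant. Fix $\eta\in(0,1)$. Then*
$$\limsup_n\mathbb E\big|g_{M,n}(\mathbf U)-\mathbb E[Y]\big|\le\eta\sqrt{\mathbb V[g(\mathbf U)]},$$
$$\liminf_n\mathbb E\big[(g_{M,n}(\mathbf U)-g(\mathbf U))^2\big]\ge(1-\eta)^2\,\mathbb V[g(\mathbf U)]$$
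*in each of the following cases.*

*(a) $c\ge c_0$, where $c_0<1$ depends only on $\eta$ and the law of $(\mathbf X,Y)$.*

*(b) Only $\mathbf X^{(1)}$ is ever missing, and $m_2,\dots,m_p$ are multiplied by $\beta\in(0,\beta_0]$. Here $\beta_0>0$ depends on $\eta$, $c$ and the unscaled model, and $g$ and $Y$ refer to the scaled model.*

Note that $\mathbb V[g(\mathbf U)]$ is the squared error of the constant predictor $\mathbb E[Y]$.

**Theorem 3.** *Assume Hypotheses 1, 3 and 4, and that the law of $g(\mathbf U)$ is not purely atomic. Fix $\pi>0$. For every sufficiently large $B$ there are $\tau_0,\gamma>0$ with the following property. If the returned cell means are truncated to $[-B,B]$, then (1) holds for every mechanism satisfying Hypothesis 2 with $\pi_1\ge\pi$ and $\tau\le\tau_0$.*

### Sketch of the Proof

1. A cut in direction 1 separates the rows that miss $\mathbf X^{(1)}$ by a threshold on $Y$. For these rows, the tree partitions the space of $(\mathbf u,y)$.
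2. Their responses end up close to the means of their final cells (Lemma 1).
3. The descent therefore acts as a sampler of $y$. Its branching probabilities are averaged over the current box of $\mathbf u$ (Proposition 1).
4. A suitable exponential weight gives all the resulting errors the same sign, apart from a negligible tail. They cannot cancel between nodes or between trees (Proposition 2).

### Relevance of the Hypotheses

Let $\xi_0=\xi-\varepsilon$. Differentiating the Gaussian convolution gives
$$V''(y)=\sigma^{-2}-\sigma^{-4}\,\mathbb V[\xi_0\mid\xi=y]\le\sigma^{-2}. \tag{2}$$
So Hypothesis 3 holds whenever $\max m_1-\min m_1<2\sigma$. It also holds for every affine $m_1$. In that case the conditional law in (2) is a Gaussian truncated to a fixed bounded interval. Its variance is continuous in $y$, is smaller than $\sigma^2$, and vanishes as $|y|\to\infty$.

The condition $\tau=0$ is compatible with the requirement of [1, 2] that every variable have a positive missing rate. For example, take $\mathbf M$ uniform on $\{0,e_1,\dots,e_p\}$. Theorem 3 includes independent missing entries with small rates in directions $2,\dots,p$.

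Hypothesis 4 is stronger than the condition $q_n\to\infty$ of [1, 2]. We do not treat the variant in [3] that restricts cuts to midpoints between observed values.

## 5. General Conclusions and Contributions

- The hypotheses of the consistency theorem of [1, 2] **do not imply consistency at incomplete queries**.
- In the setting of Theorem 1(b), no choice of parameters within Hypothesis 4 removes the bias.
- In the regimes of Theorem 2, almost none of the information in the observed variables is used.
- The routing can be repaired. If the descent uses the relative lengths of the two children in direction 1, it returns the integral of the complete-query predictor over $\mathbf x^{(1)}$. Under Hypothesis 1, this converges to $g$ in $L^1$ whenever the complete-query predictor is $L^1$-consistent.

## 6. Details

Our proofs do not use the consistency theorem of [1, 2]. We fix one tree and put $N=a_n$. Its rows are independent and identically distributed. Constants $C$ depend only on the law of $(\mathbf X,Y)$.

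Let $\theta_0=\min g$, $\theta_1=\max g$ and $\delta=\theta_1-\theta_0$. Write $P_\theta$ for the law of $\theta+\xi$, and $\mu_\theta(J)$ for its conditional mean on an interval $J$. The law $P$ of $(\mathbf U,Y)$ has density $f(y-g(\mathbf u))$.

### 6.1 Admissible Assignations and Rectangle Trees

For a split of $A$, let $v_A,v_L,v_R$ be the numbers of rows in $A,A_L,A_R$, divided by $N$. Put $s=N^{-1}\sum_{i\in A_L}(Y_i-\widehat Y_A)$. The **gain** of the split is
$$v_AL_n=s^2\Big(\frac1{v_L}+\frac1{v_R}\Big)\ge\frac{4s^2}{v_A}. \tag{3}$$
It equals the decrease of the within-cell sum of squares, divided by $N$.

An **end cut** in direction $h$ lies to the right of all values observed in that direction in the cell. Almost surely one exists. It can isolate any set of rows that miss $\mathbf X^{(h)}$.

Fix a cut and the number $k$ of rows assigned left. By (3), $s$ must be extremal at an optimum. Since the responses are almost surely distinct, these $k$ rows have the smallest or the largest responses among the rows to be assigned. This threshold property was observed in [1, 2].

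A **rectangle tree** is a finite binary tree whose nodes carry sets $R(A)=I(A)\times J(A)$, with root $[0,1]^{p-1}\times\mathbb R$. A *$\mathbf u$-node* cuts the box $I(A)$ into two boxes of positive volume. A *$y$-node* cuts $J(A)$ into a lower interval $J_-$ and an upper interval $J_+$, each empty or of positive length.

Our tree defines a rectangle tree. Cuts in directions $h\ge2$ give $\mathbf u$-nodes. Cuts in direction 1 give $y$-nodes, with the threshold midway between the two assigned groups. If only one group is nonempty, its child inherits $J(A)$. If both are empty, the left child does. The rows with mask $e_1$ in $A$ are then exactly those with $(\mathbf U_i,Y_i)\in R(A)$.

For any rectangle tree, write $P(A)=P(R(A))$. Let $\omega(A)$ be the product of the ratios $P(\text{child})/P(\text{parent})$ over the steps from $y$-nodes on the path to $A$. Set $\omega(A)=0$ if $J(A)$ is empty. Define a probability $Q$ by the density
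$$\omega(A)\,\frac{f(y-g(\mathbf u))}{P_{g(\mathbf u)}(J(A))}\qquad\text{on }R(A),\quad A\text{ a leaf}.$$
Its $\mathbf u$-marginal is uniform, and $Q(A):=Q(R(A))=\omega(A)|I(A)|$ for every node. Put
$$F(\mathbf u)=\mathbb E_Q[y\mid\mathbf u].$$

Let $\mathcal T_k$ consist of the nodes at depth $k$ and the leaves of smaller depth. The tree is **$(K,\epsilon)$-resolved** if $\int|y-\phi|\,dP\le\epsilon$ for some $\phi$ that is constant on each rectangle of $\mathcal T_K$.

### 6.2 Proof of Theorems 1 and 3

The following four statements hold under Hypotheses 1–4. They are proved in Sections 6.4–6.7.

**Lemma 1.** *(a) Let $A(i)$ be the final cell of row $i$. Then $N^{-1}\sum_{i:\mathbf M_i\ne0}|Y_i-\widehat Y_{A(i)}|\to0$ in probability.*

*(b) For each $\epsilon>0$ there is $K$ such that, for all large $n$, the tree is $(K,\epsilon)$-resolved with probability at least $1/2$. The integer $K$ depends only on $\epsilon$, the law of $(\mathbf X,Y)$ and a lower bound on $\pi_1$.*

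**Lemma 2.** *Every rectangle tree satisfies:*

*(a) $dQ/dP\le\rho(y):=Ce^{C|y|}$.*

*(b) If $\mathbf u\in I(A)$ and $J=J(A)\neq\emptyset$, then $\mu_{\theta_0}(J)\le\mathbb E_Q[y\mid\mathbf u,\,y\in J]\le\mu_{\theta_1}(J)$. In particular, $\theta_0\le F\le\theta_1$.*

**Proposition 1.** *If $\tau=0$, then $\mathbb E|g_n(\mathbf U;\Theta)-F(\mathbf U)|\to0$. For any $\tau$, the tree $g_n^B$ with values truncated to $[-B,B]$ satisfies*
$$\limsup_n\mathbb E|g^B_n(\mathbf U;\Theta)-F(\mathbf U)|\le CB\tau^{4/9}+\mathbb E\big[\rho(Y)(|Y|-B)_+\big]. \tag{4}$$

**Proposition 2.** *Suppose that the law of $g(\mathbf U)$ is not purely atomic. There is $\epsilon_0>0$ such that, for every $K$, there are $\lambda,\gamma_0>0$ with the following property. The integral*
$$\int e^{\lambda(g-\theta_0)}(g-F)\,d\mathbf u$$
*is at least $-\gamma_0$ for every rectangle tree, and at least $3\gamma_0$ for every $(K,\epsilon_0)$-resolved one.*

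Let $\bar F$ be the average of $F$ over the trees. The trees are identically distributed, so the bounds of Proposition 1 also hold between the forest and $\bar F$.

If $g$ is constant, then $\bar F=g$ by Lemma 2(b). This proves Theorem 1(a).

For part (b), take $\epsilon_0$ from Proposition 2, then $K$ from Lemma 1(b), and then $\lambda$ and $\gamma_0$. For large $n$,
$$\mathbb E\int e^{\lambda(g-\theta_0)}(g-\bar F)\,d\mathbf u\ge\tfrac32\gamma_0-\tfrac12\gamma_0=\gamma_0 .$$
Hence
$$\mathbb E|\bar F(\mathbf U)-g(\mathbf U)|\ge\gamma_1:=e^{-\lambda\delta}\gamma_0. \tag{5}$$
Since $|\bar F-g|\le\delta$, this error exceeds $\gamma_1/2$ with probability at least $\gamma_1/(2\delta)$. Proposition 1 now gives (1).

For the last assertion, let $m_j$ be absolutely continuous and non-constant for some $j\ge2$. Its derivative vanishes almost everywhere on each level set. Countably many level sets therefore cannot cover almost all of $[0,1]$. So the law of $m_j(\mathbf X^{(j)})$ has a nonzero atomless part, and by independence so does the law of $g(\mathbf U)$.

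For Theorem 3, inequality (5) holds with the same $\gamma_1$ whenever $\pi_1\ge\pi$. Choose $B$, and then $\tau_0$, so that each term in (4) is at most $\gamma_1/4$. The $L^1$ error of the truncated forest has lower limit at least $\gamma_1/2$. Since its error is bounded, (1) follows. ∎

### 6.3 Technical Lemmas

**Technical Lemma 1.** *Let $J$ be an interval of positive length and $\theta\in[\theta_0,\theta_1]$.*

*(a) $0\le\partial_\theta\mu_\theta(J)\le\min\{1,\ \mathbb V_\theta[Y\mid J]/\sigma^2\}$.*

*(b) $\partial_\theta\log P_\theta(J)\le C_1(1+(\inf J)_+)$ for a constant $C_1$.*

*(c) Split $J$ into intervals $J_-<J_+$ of positive length. Put $\alpha(\theta)=P_\theta(J_+\mid J)$ and $D(\theta)=\mu_\theta(J_+)-\mu_\theta(J_-)$. Then $\alpha'\ge\kappa\alpha(1-\alpha)D$ and $|D'|\le D/\sigma$.*

*(d) If $J'$ is obtained by removing from $J$ an end piece of finite length $\ell$, then $|\partial_\theta\log P_\theta(J'\mid J)|\le\ell/\sigma^2$.*

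*Proof.* We use two standard facts [10]. If $Z$ has a log-concave density, its distribution function is log-concave, and its mean residual $t\mapsto\mathbb E[Z-t\mid Z>t]$ is non-increasing. Put
$$e(J)=\partial_\theta\log P_\theta(J)=\mathbb E_\theta[V'(Y-\theta)\mid J].$$

(a) The derivative is the conditional covariance of $Y$ and $V'(Y-\theta)$, and $0\le V''\le\sigma^{-2}$. It is at most 1 because $\mu_\theta(J)-\theta=\mathbb E[\xi\mid\xi\in J-\theta]$ is non-increasing in $\theta$.

(b) Let $a=(\inf J)_+$. By (2), $V'(y-\theta)\le C(1+y_+)$. Moreover,
$$\mathbb E_\theta[Y_+\mid J]\le\mathbb E_\theta[Y\mid Y>a]\le a+\mathbb E_\theta[Y\mid Y>0].$$

(c) We have $\alpha'=\alpha(1-\alpha)(e(J_+)-e(J_-))$, and $V''\ge\kappa$ gives $e(J_+)-e(J_-)\ge\kappa D$.

Let $Z$ be the distance from $Y$ to the splitting point, conditionally on $J_+$ or on $J_-$. Monotonicity of the mean residual gives
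$$\mathbb E Z^2=2\int_0^\infty\mathbb E(Z-t)_+\,dt\le2(\mathbb EZ)^2.$$
Thus $\mathbb V[Z]\le(\mathbb EZ)^2\le D^2$. By (a), $|D'|\le\min\{1,D^2/\sigma^2\}\le D/\sigma$.

(d) Suppose the piece is removed on the left; the other case is symmetric. The conditional law on $J'$ stochastically dominates the one on $J$. Both $V'(y-\theta)$ and $y/\sigma^2-V'(y-\theta)$ are non-decreasing. Hence
$$0\le e(J')-e(J)\le\frac{\mu_\theta(J')-\mu_\theta(J)}{\sigma^2}\le\frac{\ell}{\sigma^2}.$$
The last step uses the mean residual of $Y$ conditioned on $Y<\sup J$. ∎

**Technical Lemma 2.** *Let $\widehat P$ be the empirical law of $(\mathbf U_i,Y_i)$ over the rows with mask $e_1$.*

*(a) There is an event $\mathcal G$ of probability $1-O(1/N)$ on which at least $\pi_1N/2$ rows have mask $e_1$, $\max_i|Y_i|\le C\sqrt{\log N}$, $N^{-1}\sum_iY_i^4\le C$, and*
$$\Big(\sqrt{\widehat P(R)}-\sqrt{P(R)}\Big)^2\le\epsilon_N=O\Big(\frac{\log N}N\Big)\quad\text{for all rectangles }R. \tag{6}$$

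*(b) Let $m=\sum_jm_j$. Consider the indicator that $\mathbf M$ takes a given value and $(\mathbf X,Y)$ lies in a box, multiplied by $1$, $Y-t$, $|Y-t|$ or $|m(\mathbf X)-t|$. Its empirical mean and its expectation differ by $o_{\mathbb P}(1)$, uniformly over boxes and $|t|\le C\sqrt{\log N}$.*

*Proof.* The first three bounds in (a) follow from Chebyshev's inequality and Gaussian tails. For (6), use the relative Vapnik–Chervonenkis inequalities [11, Theorem 5.1]. For $k$ independent points and a class with shatter coefficient $\mathbb S$, they give, with probability at least $1-2x$ and for all sets of the class,
$$|\widehat P-P|\le2\sqrt{\max(\widehat P,P)\,\frac{\log\mathbb S(2k)+\log(4/x)}k}.$$
Apply this conditionally on the masks, with $x=1/N$ and $\mathbb S(k)\le(k+1)^{2p}$.

For a VC-subgraph class, the expected uniform deviation is $O(N^{-1/2})$ times the $L^2$ norm of an envelope [12, Theorems 2.6.7 and 2.14.1]. The classes in (b) have bounded VC index and envelopes of norm $O(\sqrt{\log N})$. ∎

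### 6.4 Proof of Proposition 1

The tree has $L\le N/q_n$ leaves, so $L\epsilon_N=O((\log N)^{-2})$. Let $\phi=\widehat Y_A$ on the rectangle of each leaf $A$, and put $\widetilde g(\mathbf u)=\mathbb E_Q[\phi\mid\mathbf u]$. We work on $\mathcal G$.

**Step 1: replacing the cell means.** By (6), $P(R)\le2\widehat P(R)+2\epsilon_N$. For $\zeta>0$, the set $\{|\phi-y|>\zeta\}$ is a disjoint union of at most $2L$ rectangles. Lemma 1(a) therefore gives
$$P(|\phi-y|>\zeta)\le2\widehat P(|\phi-y|>\zeta)+4L\epsilon_N\to0$$
in probability. Each leaf has at least $q_n$ rows, so $P(A)=O(v_A)$ uniformly over leaves. By Jensen's inequality,
$$\int\phi^4dP=O\Big(\sum_Av_A\widehat Y_A^4\Big)=O(1).$$
Hence $\|\phi-y\|_{L^2(P)}$ is bounded on $\mathcal G$ and tends to zero in probability. By Lemma 2(a), the same holds for
$$\int|\widetilde g-F|\,d\mathbf u\le\mathbb E_Q|\phi-y|\le\|\rho\|_{L^2(P)}\|\phi-y\|_{L^2(P)}. \tag{7}$$

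**Step 2: replacing the branching probabilities.** We use a stopped chain rule for the Hellinger distance, in the spirit of [13]. Let $\nu_1,\nu_2$ be probabilities on the leaves of a finite tree, extended to nodes by summation. Telescoping gives
$$\sum_{\text{leaves}}(\sqrt{\nu_1}-\sqrt{\nu_2})^2=\sum_{A\text{ internal}}\sqrt{\nu_1(A)\nu_2(A)}\sum_{A'\text{ child of }A}\Big(\sqrt{\nu_1(A'|A)}-\sqrt{\nu_2(A'|A)}\Big)^2. \tag{8}$$
In particular, pruning can only decrease the left side.

Among all rows that miss $\mathbf X^{(1)}$, let $\widetilde P(A)$ be the proportion lying in $A$, and let $\widehat\tau$ be the proportion whose mask is not $e_1$. Then
$$H^2:=\sum_{\text{leaves}}\big(\sqrt P-\sqrt{\widetilde P}\big)^2\le2L\epsilon_N+4\widehat\tau .$$

Let $\widehat Q(A)$ be the probability that the descent of a uniform query visits $A$. Fix $\Lambda\ge1$. Call $A$ *bad* if

(i) $Q(A)>\Lambda P(A)$, or (ii) $\widehat Q(A)>2Q(A)$, or (iii) $\widetilde P(A)\le P(A)/4$.

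Prune each path at its first bad node. By (iii), the descent never stops at an internal node of the pruned tree.

At a $\mathbf u$-node, $Q$ and $\widehat Q$ both branch in proportion to volume. At a $y$-node, they branch as $P$ and $\widetilde P$ do. At every internal node of the pruned tree,
$$\sqrt{Q\widehat Q}\le\sqrt2\,\Lambda P\le3\Lambda\sqrt{P\widetilde P}.$$
Applying (8) to both pairs, and then Cauchy–Schwarz, we obtain
$$\Delta:=\sum_{\text{leaves of the pruned tree}}|Q-\widehat Q|\le2\sqrt{3\Lambda}\,H .$$

We now bound the $Q$-mass of the first bad nodes.

- Under (i), $Q(A)\le\Lambda^{-4}Q(A)^5/P(A)^4\le\Lambda^{-4}\int_{R(A)}\rho^5dP$. These nodes have total mass at most $C\Lambda^{-4}$.
- Under (ii), $Q(A)\le\widehat Q(A)-Q(A)$. The total is at most $\Delta$.
- Under (iii) without (i), $Q(A)\le4\Lambda\big(\sqrt{P(A)}-\sqrt{\widetilde P(A)}\big)^2$. The total is at most $4\Lambda H^2$.

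The $\widehat Q$-mass of these nodes exceeds their $Q$-mass by at most $\Delta$. Therefore
$$\int|g_n-\widetilde g|\,d\mathbf u\le C\max_A|\widehat Y_A|\,\big(\sqrt\Lambda H+\Lambda H^2+\Lambda^{-4}\big). \tag{9}$$

**Step 3: conclusion.** If $\tau=0$, take $\Lambda=\sqrt{\log N}$. Then (9) is $O((\log N)^{-1/4})$ on $\mathcal G$. Outside $\mathcal G$, we have $|g_n-F|\le\max_i|Y_i|+\max|g|$, whose contribution to the expectation vanishes by Cauchy–Schwarz. Together with (7), this proves the first claim.

With truncated values, the maximum in (9) is at most $B$, and (7) acquires the additional term $\mathbb E_Q(|y|-B)_+$. Since $\widehat\tau\to\tau$ in probability, taking $\Lambda=\tau^{-1/9}$ gives (4). For $\tau=0$, keep the previous choice of $\Lambda$. ∎

### 6.5 Proof of Proposition 2

**Step 1: the errors have a common sign.** Fix $r\ge1$ and set $\lambda=1+1/\sigma+C_1(1+r)$. Discard the nodes with empty $J(A)$, and prune each path at its first node with $\inf J(A)>r$. Let $Q^\circ$ and $F^\circ$ correspond to the pruned tree. The measures $Q$ and $Q^\circ$ agree on $\{y\le r\}$, so Lemma 2(a) gives
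$$\int e^{\lambda(g-\theta_0)}|F-F^\circ|\,d\mathbf u\le2e^{\lambda\delta}\,\mathbb E\big[|Y|\rho(Y)\mathbb 1_{Y>r}\big]. \tag{10}$$
This tends to zero as $r\to\infty$, because $\lambda$ is linear in $r$ and $Y$ has Gaussian tails.

Consider a $y$-node $A$ of the pruned tree with both intervals nonempty. Take $\alpha$ and $D$ from Technical Lemma 1(c). Let $\nu_A$ be the law of $g(\mathbf U)$ given $(\mathbf U,Y)\in R(A)$. Under $Q^\circ$, the upper child is chosen with probability $\bar\alpha=\int\alpha\,d\nu_A$, and
$$\mu_\theta(J)-\big[(1-\bar\alpha)\mu_\theta(J_-)+\bar\alpha\mu_\theta(J_+)\big]=(\alpha(\theta)-\bar\alpha)D(\theta).$$
Since $\mu_\theta(\mathbb R)=\theta$, summing over such nodes gives
$$g(\mathbf u)-F^\circ(\mathbf u)=\sum_{A:\,\mathbf u\in I(A)}\omega(A)\big(\alpha_A(g(\mathbf u))-\bar\alpha_A\big)D_A(g(\mathbf u)).$$
Put $\psi_A(\theta)=e^{\lambda(\theta-\theta_0)}D_A(\theta)/P_\theta(J(A))$. Integration yields
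$$\int e^{\lambda(g-\theta_0)}(g-F^\circ)\,d\mathbf u=\sum_A\omega(A)P(A)\operatorname{Cov}_{\nu_A}(\alpha_A,\psi_A). \tag{11}$$
By Technical Lemma 1(b, c), $\alpha_A$ is increasing and $(\log\psi_A)'\ge1$. In particular $\psi_A'\ge\psi_A\ge D_A$. Every term of (11) is thus nonnegative, and
$$\operatorname{Cov}_{\nu_A}(\alpha_A,\psi_A)\ge(\min\alpha_A')(\min D_A)\,\mathbb V_{\nu_A}[\theta], \tag{12}$$
where the minima are over $[\theta_0,\theta_1]$.

**Step 2: one term is bounded below.** Let $W$ be the set of $\mathbf u$ for which $g(\mathbf u)$ is not an atom of the law of $g(\mathbf U)$. By assumption $|W|>0$. Let $f_0$ be the minimum of $f(y-\theta)$ over $y\in[0,1]$ and $\theta\in[\theta_0,\theta_1]$. Set $\epsilon_0=|W|f_0/64$, and suppose the tree is $(K,\epsilon_0)$-resolved by $\phi$.

Call a box $I$ *flat* if $\min_t\int_I(g-t)^2<\zeta$. For such a box, Chebyshev's inequality gives
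$$|I\cap W|\le\zeta^{1/3}+\sup_t\big|\{\mathbf u\in W:|g(\mathbf u)-t|\le\zeta^{1/3}\}\big|.$$
The right side vanishes as $\zeta\to0$, since the image of Lebesgue measure on $W$ under $g$ has no atoms. Choose $\zeta=\zeta(K)$ so that it is at most $2^{-K-2}|W|$. The flat boxes of depth at most $K$ then cover at most half of $W$.

By Markov's inequality, $\mathbb E_P[|y-\phi|\mid\mathbf u]\ge f_0/16$ on a set of measure at most $|W|/4$. Pick $\mathbf u$ outside this set and outside all those flat boxes.

The rectangles of $\mathcal T_K$ above $\mathbf u$ divide $\mathbb R$ into at most $2^K$ intervals. None contains $[1/4,3/4]$, because $\int_{1/4}^{3/4}|y-t|\,dy\ge1/16$ for every $t$. Hence two distinct intervals meet $[0,1/4]$ and $[3/4,1]$, respectively, in length at least $2^{-K-2}$.

Their last common ancestor $A$ is a $y$-node of depth less than $K$. It has $\inf J(A)\le1/4$, so it appears in (11). With $b=2^{-K-2}f_0$, we have $P_\theta(J_\pm)\ge b$ for all $\theta\in[\theta_0,\theta_1]$. The conditional density on $J_+$ is at most $\|f\|_\infty/b$. Therefore
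$$D_A\ge D_0:=\frac b{2\|f\|_\infty},\qquad\alpha_A'\ge\kappa b^2D_0 .$$
Since $I(A)$ is not flat,
$$P(A)\,\mathbb V_{\nu_A}[\theta]\ge b\zeta,\qquad P(A)\ge b\zeta/\delta^2 .$$
Each factor of $\omega(A)$ is at least $P(A)$, so $\omega(A)\ge P(A)^K$. By (12), the term of $A$ in (11) is at least
$$4\gamma_0:=(b\zeta/\delta^2)^K\,\kappa b^3D_0^2\,\zeta .$$
This number does not depend on $r$. Choosing $r$ so that (10) is at most $\gamma_0$ proves both bounds. ∎

### 6.6 Proof of Lemma 1

As in the analysis of CART for complete additive data [14, 15], we show that small gains force small residuals.

Put $Z_i=m(\mathbf X_i)$ for complete rows and $Z_i=Y_i$ for the others. Define
$$E_k=\frac1N\sum_{A\in\mathcal T_k}\sum_{i\in A}|Z_i-\widehat Y_A|.$$
Let $\Gamma(A)$ be the largest admissible gain over all $p$ directions, with $\Gamma(A)=0$ for final cells. Let $S(A)$ be the largest $|s|$ over all cuts and assignations, admissible or not.

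If a split is not admissible, or if $A$ is final, one side has at most `nodesize` $=o(N)$ rows. Cauchy–Schwarz then gives $|s|=o_{\mathbb P}(1)$. With (3), we get, uniformly in $A$,
$$S(A)\le\sqrt{v_A\Gamma(A)}+o_{\mathbb P}(1). \tag{13}$$

**Incomplete rows.** An end cut can isolate the rows that miss $\mathbf X^{(h)}$ and have $Y_i>\widehat Y_A$, or those with $Y_i<\widehat Y_A$. Summing over $h$,
$$\frac1N\sum_{i\in A,\ \mathbf M_i\ne0}|Y_i-\widehat Y_A|\le2pS(A). \tag{14}$$

**Complete rows.** By (14) and Technical Lemma 2(b), for all $h$ and $z$,
$$\pi_0\Big|\int_{A\cap\{\mathbf x^{(h)}<z\}}(m-\widehat Y_A)\Big|\le S':=(2p+1)S(A)+o_{\mathbb P}(1).$$
Write $m-\widehat Y_A=(\bar m-\widehat Y_A)+\sum_h(m_h-\bar m_h)$, where bars denote averages over $A$. Taking the whole cell gives $\pi_0|A|\,|\bar m-\widehat Y_A|\le S'$.

Fix $\zeta>0$. Divide $[0,1]$ into $r$ intervals on each of which every $m_h$ varies by at most $\zeta$. They cut $A$ into at most $r$ slabs in direction $h$. On such a slab $A'$, the other centered components integrate to zero. Hence $\pi_0|\int_{A'}(m_h-\bar m_h)|\le3S'$, and so $\pi_0\int_{A'}|m_h-\bar m_h|\le3S'+\zeta|A'|$. It follows that
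$$\pi_0\int_A|m-\widehat Y_A|\le(3pr+1)S'+p\zeta|A|. \tag{15}$$

**Summing the gains.** Apply Technical Lemma 2(b) to (15), add (14), and sum over the at most $2^k$ cells of $\mathcal T_k$. By (13) and Cauchy–Schwarz, for fixed $k$,
$$E_k\le p\zeta+C_\zeta\Big(\sum_{A\in\mathcal T_k}\Gamma(A)\Big)^{1/2}+o_{\mathbb P}(1),$$
where $C_\zeta$ depends only on $p$ and $r$.

Given the sample and the first $k$ levels, the best direction of a cell is drawn with probability at least $1/p$. The realized gains sum to at most the sample variance. Thus
$$\mathbb E\Big[\min_{k<K}\sum_{A\in\mathcal T_k}\Gamma(A)\Big]\le\frac{p\,\mathbb V[Y]}K .$$
By Markov's inequality, for any $\epsilon,\epsilon'>0$ there is $K$, depending only on them and the law of $(\mathbf X,Y)$, such that
$$\limsup_n\mathbb P\Big[\min_{k<K}E_k>\epsilon\Big]\le\epsilon'. \tag{16}$$

For (b), take $\phi=\widehat Y_A$ on the rectangles of $\mathcal T_k$. Technical Lemma 2(b) gives $\pi_1\int|y-\phi|\,dP\le E_k+o_{\mathbb P}(1)$, and (16) applies.

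For (a), condition on the inputs and masks. Boxes select at most $(N+1)^{2p}$ sets of complete rows. By a Gaussian union bound, with probability tending to one, each such set of size $j$ satisfies $|\sum\varepsilon_i|\le C\sqrt{j\log N}$. In every leaf, $\widehat Y_A$ is then within $C\sqrt{\log N/q_n}$ of the mean of the $Z_i$. The leaves refine every $\mathcal T_k$, so
$$\frac1N\sum_i|Z_i-\widehat Y_{A(i)}|\le2\min_{k<K}E_k+o_{\mathbb P}(1).$$
Part (a) follows from (16). ∎

### 6.7 Proof of Lemma 2

(a) Fix $(\mathbf u,y)$ in the rectangle of a leaf, and put $\theta=g(\mathbf u)$ and $r=|y|+1$. The $y$-nodes on its path give intervals $\mathbb R=J_0\supset J_1\supset\cdots$ and boxes $I_i$ such that
$$\frac{dQ}{dP}(\mathbf u,y)=\prod_i\frac{P(I_i\times J_i)/P(I_i\times J_{i-1})}{P_\theta(J_i\mid J_{i-1})}.$$
Each numerator is a weighted average of $P_{\theta'}(J_i\mid J_{i-1})$ over $\theta'\in[\theta_0,\theta_1]$. Subdividing a step, with the same box, does not change the product. We may therefore assume that each removed piece lies in $(-\infty,-r]$, $[-r,r]$ or $[r,\infty)$.

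The pieces in $[-r,r]$ have total length at most $2r$. By Technical Lemma 1(d), their factors multiply to at most $e^{2r\delta/\sigma^2}$.

A piece on the left changes $(a,b)$ into $(a',b)$, with $a'\le-r$ and $b\ge y$. Its numerator is at most 1, so its factor is at most
$$\frac{P_\theta(a,b)}{P_\theta(a',b)}\le\frac{P_\theta(a,y)}{P_\theta(a',y)}.$$
These bounds telescope. Since $y\ge1-r$, their product is at most
$$\frac{P_\theta(-\infty,y)}{P_\theta(-r,y)}\le1+\frac{P_\theta(-\infty,-r)}{P_\theta(-r,1-r)}\le1+\frac{P_\theta(-\infty,-1)}{P_\theta(-1,0)}\le C.$$
The middle inequality uses log-concavity of the distribution function. The pieces on the right are treated symmetrically.

(b) We use induction from the leaves. At a leaf the conditional mean is $\mu_{g(\mathbf u)}(J)$, and Technical Lemma 1(a) applies. A $\mathbf u$-node, or a $y$-node with an empty child, leaves $J$ unchanged. At any other node, $\bar\alpha\le\alpha(\theta_1)$ because $\alpha$ is increasing. The conditional mean is then at most
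$$(1-\bar\alpha)\mu_{\theta_1}(J_-)+\bar\alpha\mu_{\theta_1}(J_+)\le\mu_{\theta_1}(J).$$
The lower bound is symmetric. ∎

### 6.8 Proof of Theorem 2

In case (a) we take $c\ge1/2$, and in case (b) we take $\beta\le1$. The constants below are uniform over these ranges.

The **trunk** consists of the nodes reached from the root using only cuts in direction 1. Its nodes have $I(A)=[0,1]^{p-1}$.

**Claim.** *Fix $\zeta>0$. If $c$ is close enough to 1 in case (a), or $\beta$ is small enough in case (b), then with probability tending to one every trunk node with $P(A)\ge\zeta$ is cut in direction 1.*

By Technical Lemma 2, the following estimates hold simultaneously for all such nodes with probability tending to one.

Such a node contains a number of rows of order $N$, so it is not final. As in (14), some end cut in direction 1 has
$$|s|\ge\frac c2\inf_t\mathbb E\big[|Y-t|\mathbb 1_{Y\in J(A)}\big]-o_{\mathbb P}(1)\ge\frac{c\,\zeta^2}{8\|f\|_\infty}-o_{\mathbb P}(1).$$
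For every split, Hölder's inequality and the fourth-moment bound give $|s|\le C\min(v_L,v_R)^{3/4}$. So this end cut is admissible, and by (3) its gain is at least a constant $G_0>0$. The same inequality shows that every split satisfies
$$\text{gain}\le C|s|^{2/3},\qquad\text{gain}\le C\min(v_L,v_R)^{1/2}. \tag{17}$$

*Case (b).* For a cut $(h,z)$ with $h\ge2$,
$$s=\frac1N\sum_{i\in A}(Y_i-\widehat Y_A)\big(\mathbb 1_{\mathbf X_i^{(h)}<z}-z\big).$$
A row lies in $A$ if $\mathbf X^{(1)}$ is missing and $Y\in J(A)$, or if $\mathbf X^{(1)}$ is observed and lies in the first side of $A$. For a fixed event $\mathcal A$ of this form, $\mathbb E[(Y-t)\mathbb 1_{\mathcal A}\mid\mathbf U]$ is a function of $g(\mathbf U)$. Its Lipschitz constant is at most $C(1+|t|)$, because $\int(1+|y|)|f'(y)|\,dy<\infty$.

The factor $\mathbb 1_{\mathbf X^{(h)}<z}-z$ is centered, and $|\widehat Y_A|\le C/\sqrt{c\zeta}$. Hence $|s|\le C\beta/\sqrt{c\zeta}+o_{\mathbb P}(1)$. For small $\beta$, (17) makes the gain smaller than $G_0$.

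*Case (a).* Suppose a split at $(h,z)$ with $h\ge2$ has gain at least $G_0$. By (17), $v_L,v_R\ge v_0$ for a constant $v_0>0$. If $1-c\le v_0/4$, this forces $z\in[v_0/2,1-v_0/2]$.

Since $P(A)\ge\zeta$, the interval $J(A)$ contains an interval of fixed length $3\ell$ inside a fixed compact set. For a constant $b>0$, each child has at least $bN$ rows missing $\mathbf X^{(1)}$ with responses in the lower third of this interval. The same holds for the upper third.

Exchange $\lceil bN\rceil$ upper-third rows of the child with smaller mean for as many lower-third rows of the other child. The sizes do not change, and $|s|$ increases by at least $b\ell$. Next, move every row with $\mathbf X^{(1)}$ observed to the left child. This changes $v_L$ and $v_R$ by at most $2(1-c)$, and $s$ by at most $C\sqrt{1-c}$.

The new partition is produced by an end cut in direction 1. Since $|s|\le C$ and $v_L,v_R\ge v_0$, formula (3) shows that it is admissible and has a strictly larger gain once $1-c$ is small. This proves the claim.

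**End of the proof.** Let $\mathcal B$ be the set of trunk nodes with nonempty interval that are final or are cut in a direction $h\ge2$. Their intervals partition $\mathbb R$, and $\omega(A)=P(A)<\zeta$ for each of them.

For $J=J(A)$, both $\mathbb E_Q[y\mid\mathbf u,y\in J]$ and $\mathbb E[Y\mid Y\in J]$ lie in $[\mu_{\theta_0}(J),\mu_{\theta_1}(J)]$. This follows from Lemma 2(b) for the first, and the second is a mixture of the $\mu_\theta(J)$. Technical Lemma 1(a) gives
$$\sup_{\mathbf u}|F(\mathbf u)-\mathbb E[Y]|\le\delta\sum_{A\in\mathcal B}P(A)\min\Big\{1,\frac{|J(A)|^2}{\sigma^2}\Big\}.$$

Let $f_r>0$ bound the density of $Y$ from below on $[-r-1,r+1]$. If $\zeta<f_r$, each of these intervals that meets $[-r,r]$ has length at most $\zeta/f_r$. The sum is therefore at most
$$\mathbb P[|Y|>r]+\Big(\frac{\zeta}{\sigma f_r}\Big)^2 .$$
Choose $r$, and then $\zeta$, so that this is at most $\eta\sqrt{\mathbb V[g(\mathbf U)]}/\delta$. This ratio does not depend on $\beta$. Since $F$ is bounded, averaging over the trees gives
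$$\limsup_n\big\|\bar F(\mathbf U)-\mathbb E[Y]\big\|_{L^2}\le\eta\sqrt{\mathbb V[g(\mathbf U)]}.$$
Proposition 1 now yields the first bound of the theorem.

For the second, project $g_{M,n}$ onto $[\theta_0,\theta_1]$. This does not increase its distance to $g$ or to $\bar F$. The projection is bounded, so its $L^2$ distance to $\bar F$ tends to zero. The triangle inequality and $\|g(\mathbf U)-\mathbb E[Y]\|_{L^2}^2=\mathbb V[g(\mathbf U)]$ finish the proof. ∎

## References

[1] I. Gómez Méndez. *Random Forests and Autoencoders with Missing Values*. Talk, CIMAT, June 2021.

[2] I. Gómez-Méndez and E. Joly. "On the consistency of a random forest algorithm in the presence of missing entries". arXiv:2011.05433.

[3] I. Gómez-Méndez and E. Joly. "Regression with missing data, a comparison study of techniques based on random forests". arXiv:2110.09333.

[4] J. R. Quinlan. *C4.5: Programs for Machine Learning*. Morgan Kaufmann, 1993.

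[5] J. Josse, J. M. Chen, N. Prost, G. Varoquaux and E. Scornet. "On the consistency of supervised learning with missing values". arXiv:1902.06931.

[6] H. Zakrisson. "Trinary decision trees for handling missing data". arXiv:2309.03561.

[7] S. I. Amoukou, T. Salaün and N. J. B. Brunel. "Accurate Shapley values for explaining tree-based models". In: *AISTATS* (2022).

[8] A. H. C. Correia, R. Peharz and C. de Campos. "Joints in random forests". In: *NeurIPS* (2020).

[9] D. B. Rubin. "Inference and missing data". In: *Biometrika* 63 (1976).

[10] M. Bagnoli and T. Bergstrom. "Log-concave probability and its applications". In: *Economic Theory* 26 (2005).

[11] S. Boucheron, O. Bousquet and G. Lugosi. "Theory of classification: a survey of some recent advances". In: *ESAIM: Probability and Statistics* 9 (2005).

[12] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

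[13] T. S. Jayram. "Hellinger strikes back: a note on the multi-party information complexity of AND". In: *APPROX-RANDOM* (2009).

[14] E. Scornet, G. Biau and J.-P. Vert. "Consistency of random forests". In: *Annals of Statistics* 43 (2015).

[15] J. M. Klusowski and P. M. Tian. "Large scale prediction with decision trees". In: *Journal of the American Statistical Association* 119 (2024).
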